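# EXTREME POINTS OF SETS OF RANDOMIZED STRATEGIES UNDER CONDITIONAL MOMENT CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study randomized strategies on Borel spaces under moment constraints that are conditional on finitely many signals. The signals form a lattice, and any two are assumed to have a joint law that is absolutely continuous with respect to the law making them conditionally independent given their meet. We divide the state space into countable cells and show that an extreme strategy satisfies a linear independence condition on almost every cell, which bounds its randomization. Under a finiteness condition, automatic for nested signals and for pairwise absolutely continuous ones, we obtain a necessary and sufficient cellwise criterion for extremality. Examples show that neither hypothesis can be dropped. As an application, under the same absolute continuity, if the state has nonatomic conditional laws given the signals, then randomization can be eliminated while preserving finitely many conditional moments for all the signals at once.

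**Key words.** randomized strategies, extreme points, conditional moment constraints, elimination of randomization, allocation problems

**AMS subject classifications.** 90C25, 46A55, 60A10

## 1. Introduction

Constrained decision problems become convex once the actions are allowed to be random, and their solutions can then be sought among extreme points. This raises the question of where, and how much, an extreme feasible strategy randomizes.

Let \(\nu\) be a probability measure (p.m.) on a state space \(X\). For a randomized strategy \(\varphi\), write \(c(x,\varphi(x)):=\int c(x,a)\varphi(da|x)\). González-Hernández and Hernández-Lerma [9, Theorem 2.6] considered the constraints

\[
\int_X c_i(x,\varphi(x))\,\nu(dx)\le b_i,\qquad i=1,\dots,n. \tag{1.1}
\]

Their theorem states that every extreme feasible strategy is a randomization of at most \(n+1\) deterministic ones.

**Conditional constraints.** In many allocation problems each of several parties observes a signal \(s_j(x)\), and its constraints must hold at almost every value of that signal. Then (1.1) is replaced with

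\[
E_\nu\big[c_{ji}(\cdot,\varphi(\cdot))\,\big|\,s_j\big]\le b_{ji}(s_j)\quad\text{a.e.},\qquad i=1,\dots,n_j,\quad j=1,\dots,k. \tag{1.2}
\]

Interim constraints in mechanism design and prescribed marginals have this form. In general (1.2) is a continuum of scalar constraints, so the dimension count used for (1.1) does not apply. Nor can one work on the fibers of a single signal, because the other signals couple these fibers.

**Contributions of this paper.** We work in Borel spaces under an absolute continuity hypothesis that involves only *pairs* of signals (Assumption 2.2). The main result, Theorem 2.7, is stated in section 2 and proved in section 3. Each state is assigned a *level*, namely the coarsest signal for which it is a conditional atom. The states of one level that share a value of that signal form a countable *cell*. On almost every cell, the randomization of an extreme strategy is bounded in terms of the constraints at that level and finer ones. The other constraints allow no further randomization.

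Under a finiteness condition the theorem characterizes the extreme points exactly. The condition always holds for nested signals and for signals whose pairwise laws have densities with respect to the products of their marginals. Example 2.11 shows that, without it, no criterion of this kind can be exact.

Section 4 treats allocation problems. Under Assumption 2.2, and with at least two actions available, all finite families of conditional moments can be reproduced by deterministic strategies if and only if there are no conditional atoms.

**Related literature.** The theorem in [9] builds on Winkler's [18]; see [12] for a recent treatment of the latter. For finitely many scalar constraints, the strongest results we know are those of Dufour and Prieto-Rumeau [6] and of López-Caro, Jonsson, and Calvo-Fullana [15], both for Markov decision processes. In [15], randomization is confined to atoms and bounded by the number of active constraints, and extremality is characterized by a rank condition. We claim no novelty for the case (1.1) of our theorem.

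Elimination of randomization goes back to Dvoretzky, Wald, and Wolfowitz [7]. For conditioning on one \(\sigma\)-algebra, see [8, 11, 2]. For several signals, the closest results are those of Gutmann, Kemperman, Reeds, and Shepp [10], on linear projections of \(\mathbb R^d\), and the mutual purification of Chen, He, Li, and Sun [4], for independent types. Theorem 4.2(b) contains both of these purification results. It needs no linear or product structure, and the joint law of the signals may be singular with respect to every product measure. Theorem 2.7 also describes what happens when conditional atoms are present.

Several ideas in the proofs are borrowed. The link between extremality and density in \(L^1\) is due to Douglas [5], and purification through the Krein–Milman theorem to Lindenstrauss [14]. Compactness of pairwise conditional expectations was used to study sums of function spaces by Breiman and Friedman [3]. The induction over a lattice in Lemma 3.3 was suggested by the HVZ theorem for many-body Hamiltonians [1]. Assumption 2.2 is a pairwise, conditional form of the absolutely continuous information of Milgrom and Weber [17].

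Section 5 lists some open problems.

## 2. Conditionally constrained sets of randomized strategies

Let \(X\) and \(A\) be Borel spaces and \(\nu\) a p.m. on \(X\). Let \(\mathbb K\subset X\times A\) be a Borel set, with sections \(A(x)\), that contains the graph of a Borel map. We denote by \(\Phi\) the set of stochastic kernels \(\varphi\) with \(\varphi(A(x)|x)=1\) for all \(x\), and by \(\mathbb F\subset\Phi\) the set of Borel selectors. Strategies that agree \(\nu\)-a.e. are identified.

**Definition 2.1.** An *information structure* consists of a finite lattice \(\Lambda\), with largest element \(\top\) and least element \(\bot\), and Borel maps \(s_\lambda:X\to Y_\lambda\) into Borel spaces, called *signals*. We require that \(s_\top\) be the identity and that, for \(\kappa\le\lambda\), we have \(s_\kappa=s_{\kappa\lambda}\circ s_\lambda\) with \(s_{\kappa\lambda}\) Borel.

Let \(\mathcal G_\lambda:=\sigma(s_\lambda)\), and let \(P_\lambda(\cdot|x)\) be a regular conditional distribution of \(\nu\) given \(s_\lambda=s_\lambda(x)\). We also write \(P_\lambda\) for the conditional expectation operator.

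**Assumption 2.2.** For all \(\kappa,\lambda\in\Lambda\) there is a Borel function \(p_{\kappa\lambda}:Y_\kappa\times Y_\lambda\to[0,\infty)\) such that, for every Borel \(g\ge0\) and a.e. \(x\),

\[
P_\kappa[g(s_\kappa,s_\lambda)](x)=\int (g\,p_{\kappa\lambda})\big(s_\kappa(x),s_\lambda(x')\big)\,P_{\kappa\wedge\lambda}(dx'|x). \tag{2.1}
\]

In other words, the law of \((s_\kappa,s_\lambda)\) has a density with respect to the law under which the two signals are conditionally independent given \(s_{\kappa\wedge\lambda}\).

**Remark 2.3.** For comparable \(\kappa,\lambda\), (2.1) holds with \(p_{\kappa\lambda}=1\). It also holds if \(s_{\kappa\wedge\lambda}=y_0\), \(s_\kappa=(y_0,y_1)\), \(s_\lambda=(y_0,y_2)\), and \((y_0,y_1,y_2)\) has a density \(q\) with respect to a product of \(\sigma\)-finite measures. In terms of marginal densities, one takes \(p_{\kappa\lambda}=q\,q_0/(q_{01}q_{02})\). Hence Assumption 2.2 covers the following cases.

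(a) *Nested signals:* \(\Lambda\) is a chain and \(\nu\) is arbitrary.

(b) *Pairwise absolutely continuous signals:* \(\Lambda=\{\bot,1,\dots,k,\top\}\) with \(1,\dots,k\) incomparable, \(s_\bot\) is constant, and for \(i\ne j\) the law of \((s_i,s_j)\) is absolutely continuous with respect to the product of its marginals.

(c) Projections onto groups of coordinates of a finite product, when \(\nu\) is absolutely continuous with respect to a product measure.

(d) Orthogonal projections onto a finite family of subspaces of \(\mathbb R^d\) that contains \(\mathbb R^d\) and is closed under intersection, when \(\nu\) has a Lebesgue density.

For an instance of (b), let \(s_1,s_2\) be the coordinates of a uniform point of the unit square, and form \(s_3\) by combining their digits through arbitrary Latin squares. These signals are pairwise independent, although their joint law is singular.

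Put \(\alpha_\lambda(x):=P_\lambda(\{x\}|x)\).

**Lemma 2.4.** *Under Assumption 2.2, a null set can be removed from \(X\) so that every \(P_\lambda(\cdot|x)\) is carried by the fiber \(\{s_\lambda=s_\lambda(x)\}\) and the following hold.*

(a) *For each \(x\) there is \(\ell(x)\in\Lambda\) such that \(\alpha_\lambda(x)>0\) if and only if \(\lambda\ge\ell(x)\).*

(b) *If \(\lambda\ge\ell(x)\) and \(s_\lambda(x')=s_\lambda(x)\), then \(\ell(x')\ge\ell(x)\).*

We call \(\ell(x)\) the *level* of \(x\) and put \(X_\kappa:=\{\ell=\kappa\}\). A *cell of level \(\kappa\)* is a nonempty set of the form \(X_\kappa\cap\{s_\kappa=y\}\). It consists of atoms of a single p.m., so it is countable. A property holds for *almost every cell* if the cells where it fails have a null union. If \(\nu(D)=0\), then \(P_\kappa(D|x)=0\) a.e., so almost every cell misses \(D\).

**Definition 2.5.** For \(\lambda\in\Lambda\) and \(1\le i\le n_\lambda\), where \(n_\lambda\ge0\), let \(c_{\lambda i}:\mathbb K\to\mathbb R\) be Borel and let \(b_{\lambda i}:X\to\mathbb R\) be \(\mathcal G_\lambda\)-measurable. We denote by \(\Delta\) the convex set of all \(\varphi\in\Phi\) such that, for all \(\lambda\) and \(i\),

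\[
\iint|c_{\lambda i}|\,\varphi(da|x)\nu(dx)<\infty,\qquad
\sigma_{\lambda i}:=b_{\lambda i}-P_\lambda[c_{\lambda i}(\cdot,\varphi(\cdot))]\ge0\quad\text{a.e.} \tag{2.2}
\]

Any of the inequalities \(\sigma_{\lambda i}\ge0\) may be replaced with an equality.

The slack \(\sigma_{\lambda i}\) is a function of \(s_\lambda\). The triple \((\lambda,i,y)\) is *active* if this function vanishes at \(y\). Let \(m(x)\le\infty\) be the number of points in the support of \(\varphi(\cdot|x)\).

**Definition 2.6.** Let \(\varphi\in\Delta\), and let \(C\) be a cell of level \(\kappa\) on which \(m<\infty\). Put \(Z(C):=\{(z,a):z\in C,\ \varphi(\{a\}|z)>0\}\). For \(g:Z(C)\to[-1,1]\), put

\[
r^g_{\lambda i}(z):=\int g(z,a)c_{\lambda i}(z,a)\varphi(da|z).
\]

A nonzero \(g\) is a *perturbation* of \(C\) if, for all \(z\in C\), all \(\lambda\ge\kappa\), and all \(i\),

\[
\int g(z,a)\varphi(da|z)=0,\qquad
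\Big|\sum_{z'\in C}P_\lambda(\{z'\}|z)\,r^g_{\lambda i}(z')\Big|\le\sigma_{\lambda i}(z). \tag{2.3}
\]

It is *tame* if each \(s_\lambda\) with \(\lambda\not\ge\kappa\) takes finitely many values on \(\{z:g(z,\cdot)\ne0\}\).

By (2.2), the series converge absolutely on almost every cell. Note that constraints with \(\lambda\not\ge\kappa\) do not enter (2.3).

To each \((z,a)\in Z(C)\) we attach a vector \(v(z,a)\). It has one coordinate for each \(z'\in C\), equal to \(1_{\{z=z'\}}\). It also has one coordinate for each active triple \((\lambda,i,y)\) with \(\lambda\ge\kappa\) and \(y\in s_\lambda(C)\), equal to \(1_{\{s_\lambda(z)=y\}}c_{\lambda i}(z,a)\).

**Theorem 2.7.** *Suppose that Assumption 2.2 holds. Let \(\varphi\in\Delta\) and \(N:=\sum_\lambda n_\lambda\).*

(a) *If \(\varphi\in\operatorname{ex}(\Delta)\), then \(m\le N+1\) a.e., and almost every cell has no tame perturbation. In particular, for almost every cell \(C\), of level \(\kappa\) say, the vectors \(v(z,a)\), \((z,a)\in Z(C)\), are linearly independent, and*

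\[
\sum_{z\in F}\big(m(z)-1\big)\le\sum_{\lambda\ge\kappa}n_\lambda\,|s_\lambda(F)|\qquad\text{for every finite }F\subset C. \tag{2.4}
\]

(b) *If \(m<\infty\) a.e. and almost every cell has no perturbation, then \(\varphi\in\operatorname{ex}(\Delta)\).*

(c) *Suppose that each \(\kappa\in\Lambda\) satisfies at least one of the following.*

 (c.1) *Every \(s_\lambda\) with \(\lambda\) incomparable to \(\kappa\) takes finitely many values on almost every cell of level \(\kappa\).*

 (c.2) *Every \(s_\lambda\) with \(\kappa<\lambda<\top\) takes finitely many values on almost every cell of level \(\kappa\).*

*Then the condition in* (b) *is necessary and sufficient for \(\varphi\in\operatorname{ex}(\Delta)\). At a level satisfying* (c.2), *the absence of perturbations can be replaced with the linear independence in* (a).

In Remark 2.3(a), every level satisfies (c.1). In Remark 2.3(b), the level \(\bot\) satisfies (c.1) and all the others satisfy (c.2). The characterization is therefore complete in both cases. For nonatomic \(\nu\) there are no states of level \(\bot\) in the second case, and the theorem reads as follows.

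**Corollary 2.8.** *Let \(\nu\) be nonatomic and let \(s_1,\dots,s_k\) be pairwise absolutely continuous. A strategy \(\varphi\) satisfying* (1.2), *with integrable costs, is extreme if and only if both of the following hold.*

(a) *It is deterministic at almost every state that is a conditional atom for none of the signals.*

(b) *For each \(j\) and almost every value \(y\) of \(s_j\), it has finite support at each atom \(z\) of \(\nu(\cdot|s_j=y)\), and the vectors*

\[
\big(c_{ji}(z,a)-c_{ji}(z,a_z)\big)_{i:\,(j,i,y)\text{ active}}
\]

*are linearly independent. Here \(z\) runs over these atoms, \(a_z\) is one action used at \(z\), and \(a\) runs over the other actions used at \(z\).*

*In particular, an extreme strategy uses at most \(n_j\) additional actions in total at these atoms.*

**Remark 2.9.** Take \(\Lambda=\{\bot,\top\}\), \(s_\bot\) constant, and \(n_\top=0\), so that (2.2) is (1.1). An extreme \(\varphi\) then randomizes only at atoms of \(\nu\). The strategies using only the actions of \(\varphi\) form a polytope of dimension at most \(n\), on which the constraint map is injective. Carathéodory's theorem now gives [9, Theorem 2.6(a)] for Borel spaces. (Strategies are not identified a.e. in [9]. A point that is extreme in that sense is extreme in ours, and it is Dirac at each nonatom, since it could otherwise be split there.)

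The converse stated in [9, Theorem 2.6(b)] is not correct. Let \(\nu\) be uniform on \(\{1,2\}\), let \(A=\{0,1\}\), and require the mean action to equal \(1/2\). The equal mixture of \(f\equiv0\) and \(f\equiv1\) meets the condition given there. However, it is the midpoint of the feasible strategies \(1_{\{1\}}\) and \(1_{\{2\}}\).

**Example 2.10** (Assumption 2.2 cannot be dropped). The phenomenon here is akin to Losert's [16]. Let \(\nu\) be the standard Gaussian product measure on sequences \((x_0,x_1,\dots)\). Choose Borel functions \(f_t(x_0,\dots,x_{t-1})\), \(t\ge1\), with \(|f_t|\le1\) and with dense span in \(L^1(\nu)\). Put

\[
s_1:=(x_t)_{t\ge1},\qquad s_2:=(x_t+2^{-t}f_t)_{t\ge1}.
\]

By the chain rule, the law of \((x_0,s_2)\) has relative entropy at most \(\sum_t4^{-t}/2\) with respect to \(\nu\), so it is absolutely continuous. Thus \(x_0\) has a nonatomic conditional law given either signal, and there are no conditional atoms.

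On the other hand, a bounded \(h\) with \(E[h|s_1]=E[h|s_2]=0\) is orthogonal to every \(f_t\), and so vanishes. For \(A=\{0,1\}\), the constraints \(E[\varphi(\{1\}|\cdot)\,|\,s_j]=1/2\), \(j=1,2\), therefore have a unique solution. It is extreme, and it randomizes everywhere.

**Example 2.11** (the hypothesis of (c) cannot be dropped). Let \(X=[0,1]\times\mathbb Z\) and \(\nu=\mathrm{Leb}\otimes\pi\), with \(\pi>0\). For \(x=(y,t)\), put

\[
s_\kappa=y,\qquad s_1=(y,\lfloor t/2\rfloor),\qquad s_2=(y,\lceil t/2\rceil),\qquad s_3=t,
\]

where \(\bot<\kappa<1,2<\top\), \(\bot<3<\top\), and \(s_\bot\) is constant. Assumption 2.2 holds, and the cells are the sets \(\{y\}\times\mathbb Z\), of level \(\kappa\). Let \(A=\{0,1\}\). For the signals \(1,2,3\) take the costs

\[
a\,2^{-|\lfloor t/2\rfloor|}/\pi(t),\qquad a\,2^{-|\lceil t/2\rceil|}/\pi(t),\qquad a\,y^{|t|},
\]

and impose the equality constraints satisfied by the fair coin \(\varphi^*\). The first two say that \(\varphi(\{1\}|y,t)=1/2+(-1)^tu(y)\) for some \(u\). The third forces \(u=0\). Hence \(\varphi^*\) is extreme with the third constraint and not extreme without it, although the systems (2.3) are the same in both problems.

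## 3. Proof of Theorem 2.7

Assumption 2.2 is in force throughout. We use three standard facts [13, sections 15 and 18].

- The domain of a countable-to-one Borel map splits into countably many Borel sets on which the map is injective (Lusin–Novikov).
- An injective Borel map has a Borel image and a Borel inverse.
- A Borel subset of a product has a universally measurable projection and admits a universally measurable selection over it (Jankov–von Neumann).

*Proof of Lemma 2.4.* For a.e. \(x\), the following hold for all indices:

- \(P_\lambda(\cdot|x)\) is carried by the fiber of \(x\);
- \(P_\kappa(\cdot|x)=\int P_\lambda(\cdot|x')P_\kappa(dx'|x)\) if \(\kappa\le\lambda\);
- \(P_\kappa(s_\lambda\in\cdot\,|x)\ll P_{\kappa\wedge\lambda}(s_\lambda\in\cdot\,|x)\), by (2.1).

Discard the exceptional set. Then discard, countably many times, the states \(x\) for which some \(P_\lambda(\cdot|x)\) charges what has already been discarded.

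For \(\kappa\le\lambda\), put \(\alpha_{\kappa\lambda}(x):=P_\kappa(s_\lambda=s_\lambda(x)|x)\), which is a function of \(s_\lambda(x)\). The three properties give

\[
\alpha_\kappa=\alpha_{\kappa\lambda}\,\alpha_\lambda\qquad(\kappa\le\lambda), \tag{3.1}
\]

\[
\alpha_\kappa(x)>0\ \Longrightarrow\ \alpha_{\kappa\wedge\lambda,\lambda}(x)>0\qquad(\kappa,\lambda\in\Lambda). \tag{3.2}
\]

So the set \(\{\lambda:\alpha_\lambda(x)>0\}\), which contains \(\top\), is closed upward and under meets. This is (a).

For (b), let \(\theta:=\ell(x')\wedge\lambda\). By (3.2), \(\alpha_{\theta\lambda}(x)=\alpha_{\theta\lambda}(x')>0\). Then \(\alpha_\theta(x)>0\) by (3.1), and hence \(\ell(x)\le\theta\le\ell(x')\). \(\square\)

The main step is the next proposition.

**Proposition 3.1.** *Let \(\nu(E)>0\), and suppose that \(\alpha_\lambda=0\) on \(E\) for every \(\lambda<\top\). For each Borel \(c:X\to\mathbb R^d\) there is a nonzero \(h\in L^\infty(\nu)\), vanishing off \(E\), such that \(hc\) is bounded and*

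\[
P_\lambda(hc)=0\qquad\forall\lambda<\top. \tag{3.3}
\]

We may suppose that \(\Lambda\ne\{\top\}\). Until the proposition is proved, all indices range over \(\Lambda\setminus\{\top\}\). This set is closed under meets, and we denote its cardinality by \(L\). After shrinking \(E\) and rescaling \(c\), we may assume that on \(E\) we have \(|c|\le1\) and \(p_{\kappa\lambda}(s_\kappa,s_\lambda)\le M\) for all \(\kappa,\lambda\).

Let \(\eta\) be bounded and vanish off \(E\). Then \(E_\nu[\eta|s_\kappa,s_\lambda]\) vanishes where \(p_{\kappa\lambda}>M\). Multiplying it by \(p_{\kappa\lambda}\) and using (2.1), we get a Borel function \(\Gamma\) with \(|\Gamma|\le M\|\eta\|_\infty\) and

\[
P_\kappa(\eta u)(x)=\int\Gamma\big(s_\kappa(x),s_\lambda(x')\big)u(x')\,P_{\kappa\wedge\lambda}(dx'|x)\qquad\forall u\in L^2(\mathcal G_\lambda). \tag{3.4}
\]

For a Borel set \(S\subset E\), define

\[
H^\kappa:=\bigoplus_{\lambda\ge\kappa}L^2(\mathcal G_\lambda;\mathbb R^d),\qquad
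U_S^\kappa:H^\kappa\to L^2(\nu),\qquad
U_S^\kappa u:=1_S\sum_{\lambda\ge\kappa}c\cdot u_\lambda .
\]

Then \(\|U_S^\kappa\|^2\le L\), and the adjoint is \(f\mapsto(P_\lambda(1_Scf))_{\lambda\ge\kappa}\). Both operators map bounded functions to bounded functions and commute with multiplication by bounded \(\mathcal G_\kappa\)-measurable functions. The following four lemmas will produce a set \(S\) of positive measure for which all these operators have closed range.

**Lemma 3.2.** *Let \((u^j)\) be bounded in \(L^2(\mathcal G_\lambda)\), and suppose that \(P_{\kappa\wedge\lambda}(wu^j)\to0\) in \(L^2\) for every bounded Borel \(w\). Then \(P_\kappa(\eta u^j)\to0\) in \(L^2\) for every bounded \(\eta\) vanishing off \(E\).*

*Proof.* Let \(\theta:=\kappa\wedge\lambda\). Choose a Borel map \(\zeta:Y_\theta\times[0,1]\to Y_\kappa\) such that \(\zeta(y,\cdot)\) carries Lebesgue measure to the conditional law of \(s_\kappa\) given \(s_\theta=y\). Put \(w_t:=\Gamma(\zeta(s_\theta,t),s_\lambda)\). By (3.4),

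\[
\|P_\kappa(\eta u^j)\|_2^2=\int_0^1\|P_\theta(w_tu^j)\|_2^2\,dt,
\]

and dominated convergence applies. \(\square\)

**Lemma 3.3.** *Suppose that \(U_S^\theta\) has closed range for every \(\theta>\kappa\). For each \(\delta>0\) there is \(B\in\mathcal G_\kappa\) with \(\nu(B)<\delta\) such that \(U^\kappa_{S\setminus B'}\) has closed range whenever \(B\subset B'\in\mathcal G_\kappa\).*

*Proof.* For \(u,\xi\in H^\theta\), write \([u,\xi]_\theta:=P_\theta\sum_{\lambda\ge\theta}u_\lambda\cdot\xi_\lambda\). If a bounded self-adjoint operator \(T\) on \(H^\theta\) commutes with multiplication by bounded \(\mathcal G_\theta\)-measurable functions, then \([Tu,\xi]_\theta=[u,T\xi]_\theta\). This follows by integrating against such functions.

Let \(U:=U_S^\kappa\), and let \(\Pi_j\) be the spectral projection of \(U^*U\) for the interval \((0,1/j]\). These projections commute with the \(\mathcal G_\kappa\)-multiplications and tend strongly to zero. Take a dense sequence \((e_i)\) in the range of \(\Pi_j\), and put \(B_j:=\bigcup_i\{[e_i,e_i]_\kappa>0\}\). Up to null sets, this is the smallest set in \(\mathcal G_\kappa\) off which every element of that range vanishes. In particular, the sets \(B_j\) decrease.

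Let \(B_j\subset B'\in\mathcal G_\kappa\), and let \(D\) be multiplication by \(1_{X\setminus B'}\). Then \(U^\kappa_{S\setminus B'}=UD\), and the spectral projection of \((UD)^*UD\) for \((0,1/j]\) is \(D\Pi_j=0\). Hence \(UD\) has closed range. It remains to show that \(B_\infty:=\bigcap_jB_j\) is null.

Fix \(j\), and partition \(B_\infty\) into sets \(D_i\in\mathcal G_\kappa\) on which \([e_i,e_i]_\kappa>0\). The vector \(u^j:=\sum_i1_{D_i}[e_i,e_i]_\kappa^{-1/2}e_i\) belongs to the range of \(\Pi_j\). Therefore

\[
[u^j,u^j]_\kappa=1_{B_\infty},\qquad u^j\perp\ker U,\qquad\|Uu^j\|_2\to0. \tag{3.5}
\]

We prove by upward induction on \(\theta\ge\kappa\) that

\[
P_\theta(wu^j_\lambda)\to0\ \text{ in }L^2\qquad\text{for all }\lambda\ge\theta\text{ and all bounded }w. \tag{3.6}
\]

Let \(\bar u^j:=(u^j_\lambda)_{\lambda\ge\theta}\). Since \(w\) may be replaced with \(P_\lambda w\), it suffices to show that \([\bar u^j,\xi]_\theta\to0\) in \(L^2\) for each bounded \(\xi\in H^\theta\).

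For \(\theta=\kappa\), the conditional Cauchy–Schwarz inequality and (3.5) give

\[
\|[u^j,\xi]_\kappa\|_2=\|[u^j,\Pi_j\xi]_\kappa\|_2\le\|\Pi_j\xi\|\to0.
\]

For \(\theta>\kappa\), put \(W:=U_S^\theta\) and \(R:=I-L^{-1}W^*W\). Extension by zero embeds \(\ker W\) in \(\ker U\), so \(\bar u^j\perp\ker W\). As \(W\) has closed range, the restriction of \(R\) to \((\ker W)^\perp\) has norm \(\rho<1\). The identity \(I=R^J+L^{-1}\sum_{i<J}R^iW^*W\) yields

\[
[\bar u^j,\xi]_\theta=[R^J\bar u^j,\xi]_\theta+P_\theta(\eta\,W\bar u^j),\qquad
\eta:=L^{-1}W\sum_{i<J}R^i\xi . \tag{3.7}
\]

The function \(\eta\) is bounded, vanishes off \(E\), and does not depend on \(j\). The first term on the right of (3.7) has norm at most \(\rho^J\|\xi\|_\infty\). For the second, write

\[
W\bar u^j=Uu^j-1_S\sum_{\lambda\ge\kappa,\ \lambda\not\ge\theta}c\cdot u^j_\lambda .
\]

Each \(\lambda\) in this sum satisfies \(\kappa\le\lambda\wedge\theta<\theta\). By (3.5), the induction hypothesis at \(\lambda\wedge\theta\), and Lemma 3.2, the second term tends to zero. Letting \(j\to\infty\) and then \(J\to\infty\) proves (3.6).

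Finally, (3.6) with \(\theta=\lambda\) and \(w=1\) shows that \(u^j\to0\). Thus \(\nu(B_\infty)=\|u^j\|^2\) is zero. \(\square\)

Removing \(B\) could destroy the closed range of the operators treated earlier. The next two lemmas prevent this.

**Lemma 3.4.** *If \(U_S^\kappa\) has closed range, then there is \(\tau>0\) such that \(U_{S'}^\kappa\) has closed range for every \(S'\subset S\) satisfying \(P_\lambda1_{S\setminus S'}\le\tau\) a.e. on \(S'\) for all \(\lambda\).*

*Proof.* Choose \(\gamma>0\) with \(\|U_S^\kappa u\|\ge\gamma\|u\|\) for \(u\perp\ker U_S^\kappa\). Let \(u\perp\ker U_{S'}^\kappa\). Then \(u\perp\ker U_S^\kappa\), since this kernel is the smaller one.

Put \(D_\lambda:=\{P_\lambda1_{S'}>0\}\). A vector whose components vanish on the respective sets \(D_\lambda\) lies in \(\ker U_{S'}^\kappa\). Hence \(u_\lambda=0\) off \(D_\lambda\). The \(\mathcal G_\lambda\)-measurable set \(\{P_\lambda1_{S\setminus S'}>\tau\}\) is a.e. disjoint from \(S'\), and therefore from \(D_\lambda\). It follows that \(\|1_{S\setminus S'}u_\lambda\|^2\le\tau\|u_\lambda\|^2\), and so

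\[
\|U_{S'}^\kappa u\|\ge(\gamma-\sqrt{L\tau})\,\|u\|.
\]

Any \(\tau<\gamma^2/L\) will do. \(\square\)

**Lemma 3.5.** *For each \(\tau>0\) there is a constant \(K_\tau\) such that every \(B\in\mathcal G_\kappa\) is contained in a set \(B'\in\mathcal G_\kappa\) with \(\nu(B')\le K_\tau\nu(B)\) and \(P_\lambda1_{E\cap B'}\le\tau\) a.e. off \(B'\) for all \(\lambda\).*

*Proof.* Put \(B_\kappa:=B\). Going downward through \(\theta<\kappa\), define

\[
B_\theta:=\bigcup_{\theta<\theta'\le\kappa}\big\{P_\theta1_{B_{\theta'}}>\tau/(LM)\big\}\in\mathcal G_\theta,
\qquad B':=\bigcup_{\theta\le\kappa}B_\theta .
\]

Markov's inequality gives the bound on \(\nu(B')\).

Fix \(\lambda\) and \(\theta\le\kappa\). If \(\theta\le\lambda\), then \(P_\lambda1_{E\cap B_\theta}=0\) off \(B_\theta\). Otherwise \(\lambda\wedge\theta<\theta\), and (3.4) gives

\[
P_\lambda1_{E\cap B_\theta}\le M\,P_{\lambda\wedge\theta}1_{B_\theta}\le\tau/L\qquad\text{off }B_{\lambda\wedge\theta}.
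\]

Now sum over \(\theta\). \(\square\)

*Proof of Proposition 3.1.* Suppose that there is no such \(h\). By the Hahn–Banach theorem, the space \(V:=\{U_E^\bot u:u\text{ bounded}\}\) is dense in \(L^1(E)\).

Let \((f_i)_{i\ge1}\) be dense in \(L^2(E)\). Each \(f_i\) is the a.e. limit of a sequence in \(V\). By Egorov's theorem, the convergence is uniform off a set of measure less than \(2^{-i-1}\nu(E)\). Removing these sets leaves \(S_0\subset E\) with \(\nu(S_0)>0\), and

\[
U_S^\bot\text{ has dense range in }L^2(S)\text{ for every Borel }S\subset S_0. \tag{3.8}
\]

List the indices as \(\kappa_1,\dots,\kappa_L=\bot\), with larger elements before smaller ones. Suppose that \(\nu(S_{j-1})>0\) and that \(U^{\kappa_i}_{S_{j-1}}\) has closed range for all \(i<j\). Choose \(\tau\) so that Lemma 3.4 applies to each of these operators. Lemma 3.3 provides \(B\in\mathcal G_{\kappa_j}\) with \(K_\tau\nu(B)<\nu(S_{j-1})\). Enlarge it to \(B'\) by Lemma 3.5, and put \(S_j:=S_{j-1}\setminus B'\). Then \(\nu(S_j)>0\), and \(U^{\kappa_i}_{S_j}\) has closed range for all \(i\le j\).

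Let \(S:=S_L\). By (3.8), \(U_S^\bot\) maps onto \(L^2(S)\). Its adjoint is therefore bounded below: for some \(\gamma>0\),

\[
\gamma\|f\|_2^2\le\sum_\lambda\|P_\lambda(cf)\|_2^2\qquad\forall f\in L^2(S). \tag{3.9}
\]

Take a refining sequence of finite Borel partitions of \(X\) that separates points, and let \(D_j(x)\) be the member of the \(j\)th partition containing \(x\). Apply (3.9) to \(f=\sum_D\varepsilon_D1_{D\cap S}\), where \(D\) runs over that partition and the \(\varepsilon_D\) are independent fair signs. Averaging over the signs gives

\[
\gamma\nu(S)\le\sum_\lambda\sum_D\|P_\lambda1_{D\cap S}\|_2^2\le\sum_\lambda\int_SP_\lambda(D_j(x)|x)\,\nu(dx).
\]

As \(j\to\infty\), the right side tends to \(\sum_\lambda\int_S\alpha_\lambda\,d\nu=0\), a contradiction. \(\square\)

**Completion of the proof.** Indices again range over all of \(\Lambda\).

(a) Let \(\varphi\in\operatorname{ex}(\Delta)\).

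*Step 1: finite supports.* Suppose that \(m>N+1\) on a set of positive measure. Using a countable generating algebra, we find one Borel partition of \(A\) into \(N+2\) sets, all charged by \(\varphi(\cdot|x)\) for \(x\) in a set of positive measure. For such \(x\), consider functions \(g(x,\cdot)\) that are constant on these sets. The conditions

\[
\int g\,\varphi(da|x)=0,\qquad\int g\,c_{\lambda i}\,\varphi(da|x)=0\quad\forall\lambda,i
\]

are \(N+1\) linear equations in \(N+2\) unknowns. Gaussian elimination gives a nonzero solution, Borel in \(x\), with \(|g|\le1\). Put \(g=0\) at the other states. Then \((1\pm g)\varphi\) are distinct members of \(\Delta\), which is impossible.

*Step 2: selection of perturbations.* Fix \(\kappa\), and let \(\nu_\kappa\) be the law of \(s_\kappa\). We ignore the null family of cells on which \(m\) or some conditional expectation of \(\int|c_{\lambda i}|\,d\varphi\) is infinite.

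By the Lusin–Novikov theorem, the set \(\{(z,a):z\in X_\kappa,\ \varphi(\{a\}|z)>0\}\) can be enumerated by countably many partial Borel maps of \(y=s_\kappa(z)\). A function on \(Z(C)\) with values in \([-1,1]\) is thus coded by a point of \([-1,1]^{\mathbb N}\). Being a tame perturbation is a Borel condition on \(y\) and this code.

Suppose that the cells of level \(\kappa\) having a tame perturbation are not a null family. The Jankov–von Neumann theorem gives a Borel set \(B\subset s_\kappa(X_\kappa)\) with \(\nu_\kappa(B)>0\) and a Borel function \(g\) that is a tame perturbation on each cell over \(B\). Put \(g=0\) elsewhere and \(r_{\lambda i}:=r^g_{\lambda i}\). For a Borel \(u:Y_\kappa\to[-1,1]\) vanishing off \(B\), define

\[
\varphi_\pm:=\big(1\pm u(s_\kappa)g\big)\varphi\in\Phi .
\]

If \(\nu_\kappa(u\ne0)>0\), then \(\varphi_+\ne\varphi_-\), because the points of a cell are conditional atoms. For \(\lambda\ge\kappa\), (2.3) gives

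\[
|P_\lambda(u(s_\kappa)r_{\lambda i})|=|u(s_\kappa)|\,|P_\lambda r_{\lambda i}|\le\sigma_{\lambda i}.
\]

We therefore contradict extremality if we find a nonzero \(u\) with

\[
P_\lambda(u(s_\kappa)r_{\lambda i})=0\qquad\text{for all }\lambda\not\ge\kappa\text{ and all }i. \tag{3.10}
\]

*Step 3: solution of (3.10).* If \(\kappa=\bot\), take \(u=1_B\). Otherwise let \(\lambda\not\ge\kappa\) and \(\theta:=\kappa\wedge\lambda<\kappa\). Let \(T_\lambda\) be the Borel set of those \(y\in Y_\lambda\) that are atoms of the conditional law of \(s_\lambda\) given \(s_\theta=s_{\theta\lambda}(y)\). By (3.2), \(s_\lambda(X_\kappa)\subset T_\lambda\).

The map \(s_{\theta\lambda}\) is countable-to-one on \(T_\lambda\). Split \(T_\lambda\) into Borel sets \(T_{\lambda q}\), \(q\in\mathbb N\), on which it is injective. By tameness we can shrink \(B\), keeping \(\nu_\kappa(B)>0\), so that for some \(Q<\infty\) and all \(\lambda\not\ge\kappa\), we have \(s_\lambda(z)\in\bigcup_{q\le Q}T_{\lambda q}\) whenever \(g(z,\cdot)\ne0\). Consider the finitely many functions

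\[
w_{\lambda iq}:=P_\kappa\big(r_{\lambda i}1_{T_{\lambda q}}(s_\lambda)\big),\qquad\lambda\not\ge\kappa,\quad i\le n_\lambda,\quad q\le Q,
\]

viewed as functions on \(Y_\kappa\).

Up to a null set, the maps \(s_{\theta'\kappa}\), \(\theta'\le\kappa\), form an information structure on \((Y_\kappa,\nu_\kappa)\), and it inherits Assumption 2.2. By (3.1), \(\alpha_{\theta'\kappa}=0\) on \(X_\kappa\) for \(\theta'<\kappa\). Thus Proposition 3.1 applies to this structure with \(E=B\). It gives a nonzero \(u\), vanishing off \(B\), with \(|u|\le1\) and \(P_{\theta'}[(uw_{\lambda iq})(s_\kappa)]=0\) for all \(\theta'<\kappa\). In particular,

\[
\int u(s_\kappa)\,r_{\lambda i}\,1_{T_{\lambda q}}(s_\lambda)\,f(s_{\kappa\wedge\lambda})\,d\nu=0
\]

for every bounded Borel \(f\). On \(\{s_\lambda\in T_{\lambda q}\}\), every bounded Borel function of \(s_\lambda\) has the form \(f(s_{\kappa\wedge\lambda})\). Summing over \(q\) gives (3.10). Hence almost every cell has no tame perturbation.

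*Step 4: linear independence.* On a cell \(C\) of level \(\kappa\), substitute

\[
t(z,a):=\alpha_\kappa(z)\,\varphi(\{a\}|z)\,g(z,a).
\]

If \(z,z'\in C\) lie in the same fiber of \(s_\lambda\), \(\lambda\ge\kappa\), then (3.1) gives \(P_\lambda(\{z'\}|z)=\alpha_\kappa(z')/\alpha_{\kappa\lambda}(z)\). So the first condition in (2.3) and the active cases of the second together say that

\[
\sum_{(z,a)\in Z(C)}t(z,a)\,v(z,a)=0\quad\text{coordinatewise}. \tag{3.11}
\]

If \(t\) has finite support, the remaining inequalities and the bound \(|g|\le1\) can be met by scaling. Thus a finitely supported perturbation exists if and only if the vectors \(v(z,a)\) are dependent. Such a perturbation is tame, so the vectors are independent on almost every cell.

For a finite \(F\subset C\), the \(\sum_{z\in F}m(z)\) vectors with \(z\in F\) involve at most \(|F|+\sum_{\lambda\ge\kappa}n_\lambda|s_\lambda(F)|\) coordinates. This gives (2.4).

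(b) Let \(\varphi\) be the midpoint of \(\varphi_\pm\in\Delta\). Then \(\varphi_\pm=(1\pm g)\varphi\) for a Borel \(g\) with \(|g|\le1\), and a.e. we have \(\int g\,\varphi(da|x)=0\) and \(|P_\lambda r^g_{\lambda i}|\le\sigma_{\lambda i}\).

We show by downward induction on \(\kappa\) that \(g=0\) a.e. on \(X_\kappa\). Let \(z\) lie in a cell \(C\) of level \(\kappa\), and let \(\lambda\ge\kappa\). By Lemma 2.4(b), \(P_\lambda(\cdot|z)\) is carried by \(C\cup\bigcup_{\kappa'>\kappa}X_{\kappa'}\). By the induction hypothesis, for almost every \(C\) the sum in (2.3) then equals \(P_\lambda r^g_{\lambda i}(z)\). So the restriction of \(g\) to \(Z(C)\) satisfies (2.3), and it must vanish.

(c) Under (c.1) every perturbation is tame, since the signals \(s_\lambda\) with \(\lambda<\kappa\) are constant on the cell.

Under (c.2), suppose that the vectors \(v(z,a)\) are independent on \(C\). For \(z\in C\), let \(V_z\) be the space of vectors \(t(z,\cdot)\) that satisfy the equations of (3.11) indexed by \(z\) and by the active triples \((\top,i,z)\). The equations with \(\kappa\le\lambda<\top\) are finite in number. By independence, their left sides define an injective map on the algebraic direct sum of the \(V_z\). Hence \(V_z=\{0\}\) for all but finitely many \(z\). Every solution of (3.11) therefore has finite support, and so is zero. Thus \(C\) has no perturbation. The reverse implication was shown in Step 4.

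Together with (a) and (b), these observations prove (c). \(\square\)

## 4. The constrained optimization problems

Given a Borel cost \(c_0\) on \(\mathbb K\), consider the relaxed allocation problem

\[
\text{minimize }J_0(\varphi):=\int_Xc_0(x,\varphi(x))\,\nu(dx)\quad\text{over }\varphi\in\Delta, \tag{4.1}
\]

and its deterministic version, posed over \(\Delta\cap\mathbb F\). We need the following known form of Carathéodory's theorem.

**Lemma 4.1** (see [6, Theorem 1.2]). *Let \(\varphi\in\Phi\), and let \(c:\mathbb K\to\mathbb R_+^d\) be Borel with \(\iint|c|\,d\varphi\,d\nu<\infty\). There are \(f_0,\dots,f_d\in\mathbb F\) and Borel weights \(q_l\ge0\), with sum \(1\), such that \(c(x,\varphi(x))=\sum_lq_l(x)c(x,f_l(x))\) a.e.*

**Theorem 4.2.** *Suppose that Assumption 2.2 holds and \(\Lambda\ne\{\top\}\).*

(a) *Let \(c_0\) and all the \(c_{\lambda i}\) be nonnegative, let the \(b_{\lambda i}\) be integrable, and let all the constraints be inequalities. For each \(\varphi\in\Delta\) with \(J_0(\varphi)<\infty\) there is \(\psi\in\operatorname{ex}(\Delta)\) with \(J_0(\psi)\le J_0(\varphi)\). In particular, if* (4.1) *has a solution of finite cost, then it has one with the structure in Theorem* 2.7(a).

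(b) *Suppose that \(\nu(X_\top)=1\), that is, \(P_\lambda(\cdot|x)\) is nonatomic for a.e. \(x\) and every \(\lambda<\top\). For each \(\varphi\in\Phi\) and each Borel \(c:\mathbb K\to\mathbb R^d\) with \(\iint|c|\,d\varphi\,d\nu<\infty\), there is \(f\in\mathbb F\) such that \(c(\cdot,f(\cdot))\) is integrable and*

\[
P_\lambda[c(\cdot,f(\cdot))]=P_\lambda[c(\cdot,\varphi(\cdot))]\quad\text{a.e.}\qquad\forall\lambda<\top. \tag{4.2}
\]

*Hence, if \(n_\top=0\) and \(c_0\ge0\), every finite cost attained in* (4.1) *is attained by a feasible deterministic strategy.*

(c) *If \(\nu(X_\top)<1\) and some \(f_0,f_1\in\mathbb F\) differ at every state, then there are \(\varphi\in\Phi\) and a bounded scalar \(c\) for which no \(f\in\mathbb F\) satisfies* (4.2).

*Proof.* (a) Apply Lemma 4.1 to the vector of all the costs. We may then assume that \(\varphi=\sum_lq_l\delta_{f_l}\). The strategies carried by \(\{f_l(x)\}_l\) form a face \(\Phi'\) of \(\Phi\). Giving weight zero to repeated actions, we identify \(\Phi'\) with a weak\(^*\) compact convex set of weight vectors in \(L^\infty(\nu)\).

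For \(c\ge0\) and a Borel set \(D\), the map \(\psi\mapsto\int_Dc(x,\psi(x))\,d\nu\) is the supremum of its truncations, so it is lower semicontinuous on \(\Phi'\). Testing the constraints on sets \(D\in\mathcal G_\lambda\) shows that \(\Phi'\cap\Delta\) is compact. The minimizers of \(J_0\) on this set form a nonempty compact face. By the Krein–Milman theorem that face has an extreme point, which is then extreme in \(\Delta\).

(b) Passing to positive and negative parts, assume that \(c\ge0\), and take \(f_l,q_l\) from Lemma 4.1. Partition \(X\) into Borel sets \(E_j\), \(j\in\mathbb N\), on each of which all the functions \(c(\cdot,f_l(\cdot))\) are bounded. The weight vectors \(q'\) on \(E_j\) satisfying

\[
P_\lambda\Big[1_{E_j}\sum_l(q'_l-q_l)\,c(\cdot,f_l(\cdot))\Big]=0\qquad\forall\lambda<\top
\]

form a nonempty weak\(^*\) compact convex set. Let \(q'\) be an extreme point of it.

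If \(q'\) is not \(\{0,1\}\)-valued, then two of its coordinates \(q'_l,q'_{l'}\) exceed some \(\varepsilon>0\) on a set \(E\) of positive measure. Apply Proposition 3.1 to \(E\) and \(c(\cdot,f_l(\cdot))-c(\cdot,f_{l'}(\cdot))\), and scale \(h\) so that \(|h|\le\varepsilon\). Replacing \((q'_l,q'_{l'})\) with \((q'_l\pm h,q'_{l'}\mp h)\) contradicts extremality.

Thus \(q'\) defines a selector on \(E_j\). Joining these selectors and summing over \(j\) by monotone convergence gives (4.2).

(c) Some \(X_\kappa\) with \(\kappa<\top\) has positive measure. By the Lusin–Novikov theorem, it contains a set \(S\) of positive measure on which \(s_\kappa\) is injective. Put \(c(x,a):=1_S(x)1_{\{a=f_1(x)\}}\) and \(\varphi:=(\delta_{f_0}+\delta_{f_1})/2\). For \(\lambda=\kappa\) and \(x\in S\), the right side of (4.2) is \(\alpha_\kappa(x)/2\), while the left side is \(0\) or \(\alpha_\kappa(x)\). \(\square\)

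## 5. Concluding remarks and open problems

Under Assumption 2.2, the randomization of an extreme strategy is limited by countable linear systems, one for each cell, even though the problem has a continuum of coupled constraints. Under the hypothesis of Theorem 2.7(c), these systems decide extremality.

Several questions remain. First, Example 2.10 shows that nonatomic conditional laws alone do not suffice for Proposition 3.1, but we do not know a checkable condition on the signals that is both necessary and sufficient. Second, when (c.1) and (c.2) both fail, Example 2.11 shows that an exact criterion must involve constraints that link different cells. Third, our use of disintegration and measurable selection confines the results to Borel spaces, whereas [9, Theorem 2.6] is stated for more general topological spaces. Finally, the state distribution here is fixed. Conditional constraints for Markov control processes, where that distribution depends on the strategy, are not treated.

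## REFERENCES

[1] W. O. Amrein, A. Boutet de Monvel, and V. Georgescu, *\(C_0\)-Groups, Commutator Methods and Spectral Theory of \(N\)-Body Hamiltonians*, Birkhäuser, Basel, 1996.

[2] Y. Askoura and M. Sbihi, *A bang-bang principle for the conditional expectation vector measure*, arXiv:2201.13196, 2022.

[3] L. Breiman and J. H. Friedman, *Estimating optimal transformations for multiple regression and correlation*, J. Amer. Statist. Assoc., 80 (1985), pp. 580–598.

[4] Y.-C. Chen, W. He, J. Li, and Y. Sun, *Equivalence of stochastic and deterministic mechanisms*, Econometrica, 87 (2019), pp. 1367–1390.

[5] R. G. Douglas, *On extremal measures and subspace density*, Michigan Math. J., 11 (1964), pp. 243–246.

[6] F. Dufour and T. Prieto-Rumeau, *On the Feinberg–Piunovskiy theorem and its extension to chattering policies*, arXiv:2510.04808, 2025.

[7] A. Dvoretzky, A. Wald, and J. Wolfowitz, *Elimination of randomization in certain statistical decision procedures and zero-sum two-person games*, Ann. Math. Statist., 22 (1951), pp. 1–21.

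[8] E. B. Dynkin and I. V. Evstigneev, *Regular conditional expectations of correspondences*, Theory Probab. Appl., 21 (1976), pp. 325–338.

[9] J. González-Hernández and O. Hernández-Lerma, *Extreme points of sets of randomized strategies in constrained optimization and control problems*, SIAM J. Optim., 15 (2005), pp. 1085–1104.

[10] S. Gutmann, J. H. B. Kemperman, J. A. Reeds, and L. A. Shepp, *Existence of probability measures with given marginals*, Ann. Probab., 19 (1991), pp. 1781–1797.

[11] W. He and Y. Sun, *Conditional expectation of correspondences and economic applications*, Econom. Theory, 66 (2018), pp. 265–299.

[12] D. Henrion, M. Kružík, and S. Weis, *Extreme points and faces in the moment problem*, arXiv:2606.21391, 2026.

[13] A. S. Kechris, *Classical Descriptive Set Theory*, Springer, New York, 1995.

[14] J. Lindenstrauss, *A short proof of Liapounoff's convexity theorem*, J. Math. Mech., 15 (1966), pp. 971–972.

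[15] Á. López-Caro, A. Jonsson, and M. Calvo-Fullana, *A convex analytic theory for nonstationary constrained Markov decision processes with Borel spaces*, arXiv:2612.38091, 2026.

[16] V. Losert, *Counter-examples to some conjectures about doubly stochastic measures*, Pacific J. Math., 99 (1982), pp. 387–397.

[17] P. R. Milgrom and R. J. Weber, *Distributional strategies for games with incomplete information*, Math. Oper. Res., 10 (1985), pp. 619–632.

[18] G. Winkler, *Extreme points of moment sets*, Math. Oper. Res., 13 (1988), pp. 581–587.
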